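# Last-Iterate Convergence of Parameter-Free CFR in Zero-Sum Stochastic Games with Imperfect-Information Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) is defined on finite trees. Many games instead consist of stages with hidden information, linked by public states that can recur. We study finite two-player zero-sum games of this kind, with perfect recall and exact utility feedback. Our dynamics run Increasing-Regret Optimistic Predictive Regret Matching$^+$ (IRO-PRM$^+$) at every information set and make one averaged value backup per state and iteration. They are payoff-scale-invariant and use no regularization or tuned parameter.

For every fixed discount rate, we prove that all regrets are bounded, the played realization plans converge to a single stationary equilibrium, and their average has gap $\mathcal O(1/T)$. A second version lets the discount vanish and weights iteration $t$ by $t^{-1/4}$. Without any ergodicity assumption, its value estimates converge to the limit value, and its last iterate approaches the equilibrium set of the current discount rate at a polynomial rate. In turn-based games, it plays exactly optimal mean-payoff strategies after finitely many iterations. The constants depend on the game and the initial strategies. The main tool holds against arbitrary utilities: the $\ell_4$ norm of the best-response residuals of IRO-PRM$^+$ is at most 16 times the norm of its regret vector.

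## 1 Introduction

CFR solves an imperfect-information game by placing a regret minimizer at each information set (Zinkevich et al., 2007). In practice, this minimizer is Regret Matching$^+$ (RM$^+$) or a predictive variant, neither of which has a step size (Tammelin, 2014; Farina et al., 2021). CFR needs a finite tree, and many games do not have one. A poker tournament is a sequence of hands in which the same stack sizes can reappear indefinitely. Such games are usually treated by nesting a stage-game solver inside value or policy iteration (Ganzfried & Sandholm, 2009; Bakhtin et al., 2021).

Recent work has explained when regret matching converges without averaging. Zhang et al. (2025) modified predictive RM$^+$ so that the norm of its regret vector never decreases. Anonymous (2026) proved that this learner converges in the last iterate in every zero-sum matrix game, also in its single-call form IRO-PRM$^+$. Sullins & Kash (2026) analyzed the single-call form as well, and extended the guarantee to finite trees that have an equilibrium reaching every information set.

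We ask whether these local updates can solve a game with both hidden information and cycles, with no inner loop. The obstacle is feedback. The payoffs of a stage contain estimates of the values of later stages, and those estimates come from the learners' own play. The matrix-game proofs use the fact that the two regrets have a nonnegative sum. Here, this holds only up to the accumulated error of the estimates. The usual bound on that error, in terms of the regret, diverges with the horizon.

We close this loop using a property of a single IRO-PRM$^+$ learner. If its regret vector grows slowly, then it almost best-responds at most iterations, whatever its environment does. At those iterations, the analysis can switch to a nearby equilibrium at a summable cost. The total estimation error then turns out to be finite.

Our contributions concern finite two-player zero-sum games with public states, perfect-recall stages, and exact utility feedback.

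1. For every discount rate, unmodified IRO-PRM$^+$ learners with an averaged backup have bounded regret. Their realization plans converge to one stationary equilibrium, and the average converges at rate $\mathcal O(1/T)$ (Theorem 5.1). We assume neither uniqueness nor full reach.
2. With a vanishing discount and fixed iteration weights, the value estimates converge to the limit value. The last iterate tracks the discounted equilibria at a polynomial rate (Theorem 5.2). In turn-based games, it becomes exactly optimal for the mean payoff (Corollary 5.3).
3. We prove a dimension-free bound on the best-response residuals of IRO-PRM$^+$ against any utility sequence (Proposition 4.1).

The constants in the first two results depend on the game and the initial strategies.

## 2 Related Literature

**Last-iterate convergence of RM$^+$ dynamics.** Besides the works above, Li & Huang (2026a;b) study convergence to a point and linear rates in matrix games. Nguyen et al. (2026) study alternating updates. From Anonymous (2026), we take the collapsed update, the separation of active and inactive learners, and the idea of closing the analysis by a self-bounding inequality.

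**CFR for extensive-form games.** The CFR guarantees of Zhang et al. (2025) and Sullins & Kash (2026) assume a finite tree with a full-reach equilibrium. Other last-iterate results on finite trees use a step size or regularization (Lee et al., 2021; Liu et al., 2023). Kash et al. (2020) proposed local regret minimization for games with cycles. They proved convergence of averaged values in Markov decision processes and studied Markov games experimentally.

**Learning in stochastic games.** The averaged backup is due to earlier work on games whose stages are matrix games. Leslie et al. (2020) combine it with continuous-time best responses, and they also let the discount vanish. Wei et al. (2021) combine it with optimistic gradient descent/ascent (OGDA) and obtain a last-iterate rate. Their algorithm is the closest to ours in design. Its step size depends on the discount, the number of states, and the payoff range. Cen et al. (2023) and Song et al. (2023) obtain faster rates than ours for matrix stages, again with tuned parameters. We know of no earlier last-iterate theorem for CFR in games with both hidden information and cycles.

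*Table 1: Last-iterate guarantees in two-player zero-sum games with exact feedback.*

| Result | Stages | Cycles | Parameter-free | Guarantee |
|---|---|---|---|---|
| Anonymous (2026) | matrix | no | ✓ | convergence to a set |
| Sullins & Kash (2026) | tree, full reach | no | ✓ | bounded regret, convergence to a set |
| Wei et al. (2021) | matrix | discounted | × | rate of convergence to a set |
| **Theorem 5.1** | tree | discounted | ✓ | bounded regret, convergence to a point |
| **Theorem 5.2** | tree | fixed or vanishing discount | ✓ | rate of tracking the equilibrium set |

## 3 Preliminaries

**Stochastic game with imperfect-information stages.** There is a finite set $S$ of states. At state $s$, a maximizer $x$ and a minimizer $y$ play a finite extensive-form game with chance moves and perfect recall. Each leaf $\ell$ specifies a payoff $r(\ell)$ and a next state $s'(\ell)$, which is announced to both players. For a discount rate $\lambda\in(0,1]$, the total payoff is $\lambda\sum_{k\ge1}(1-\lambda)^{k-1}r(\ell_k)$. Matrix stages give the model of Shapley (1953). One state and $\lambda=1$ give an ordinary extensive-form game.

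**Sequence form.** Let $\mathcal X_s$ and $\mathcal Y_s$ be the polytopes of realization plans at $s$ (von Stengel, 1996). A stationary profile is a point $\mu=(x_s,y_s)_{s\in S}$ of $\mathcal Z=\prod_s\mathcal X_s\times\mathcal Y_s$. For an information set $I$, let $\pi(I)$ be its parent sequence and let $\mu_I=(\mu[Ia])_a$. Local strategies $z_I$ generate $\mu$ through $\mu_I=\mu[\pi(I)]z_I$, with weight one on empty sequences.

For $V\in\mathbb R^S$, define the matrix $Q_s(\lambda,V)$ by
$$x^{\mathsf T}Q_s(\lambda,V)y=\mathbb E_{\ell\sim(x,y)}\big[\lambda r(\ell)+(1-\lambda)V(s'(\ell))\big].\tag{1}$$

**Equilibrium and duality gap.** The map $V\mapsto(\max_x\min_y x^{\mathsf T}Q_s(\lambda,V)y)_s$ is a contraction. Its fixed point is the value $v_\lambda$. With $Q_s^\star=Q_s(\lambda,v_\lambda)$, set
$$\mathrm{Gap}_\lambda(\mu)=\sum_{s}\Big(\max_{x\in\mathcal X_s}x^{\mathsf T}Q^\star_sy_s-\min_{y\in\mathcal Y_s}x_s^{\mathsf T}Q^\star_sy\Big),\qquad Z^\star_\lambda=\{\mu:\mathrm{Gap}_\lambda(\mu)=0\}.$$
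Each player's part of $\mu$ guarantees $v_\lambda$ up to $\mathrm{Gap}_\lambda(\mu)/\lambda$, from every state and against every opponent. Indeed, conditionally on the past, the maximizer ensures
$$\mathbb E[\lambda r(\ell_k)+(1-\lambda)v_\lambda(s_{k+1})]\ge v_\lambda(s_k)-\mathrm{Gap}_\lambda(\mu),$$
and these inequalities telescope with weights $(1-\lambda)^{k-1}$. Thus, $Z_\lambda^\star$ consists of stationary equilibria. The limit value $v_0=\lim_{\lambda\to0}v_\lambda$ exists (Bewley & Kohlberg, 1976). In Shapley's model, it is the value of the mean-payoff game (Mertens & Neyman, 1981).

**Other notation.** Unmarked norms are Euclidean, and $N(q)=q/\|q\|_1$. The best-response residual is $R(z;u)=\max_ju_j-\langle u,z\rangle$. The notation $\widetilde{\mathcal O}$ hides a power of the logarithm, whose exponent may depend on the game.

## 4 Predictive CFR Dynamics

### 4.1 Common learner update

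We write IRO-PRM$^+$ in the collapsed form of Anonymous (2026, Lemma B.4). A learner with $d$ actions starts from $q^1=0$ and any strategy $z^0$. If $q^t=0$, it sets $p^t=0$, $z^t=z^{t-1}$, and $\delta^t=0$. Otherwise, it sets
$$p^t=[q^t+u^{t-1}-\gamma^t\mathbf 1]_+,\qquad z^t=N(p^t),\qquad\delta^t=\langle u^{t-1},z^t\rangle-\gamma^t,\tag{2}$$
where $\gamma^t$ is the unique scalar with $\|p^t\|=\|q^t\|$. It plays $z^t$, observes $u^t$, and updates
$$q^{t+1}=[q^t+\widetilde u^t]_+,\qquad \widetilde u^t=u^t-\langle u^t,z^t\rangle\mathbf 1+\delta^t\mathbf 1.\tag{3}$$

The norm of $q^t$ bounds the regret against a fixed action. It also controls the loss against the best action of each separate iteration.

**Proposition 4.1** (Residual bound). *For every $d$, every utility sequence, and every $T$,*
$$\Big(\sum_{t=1}^TR(z^t;u^t)^4\Big)^{1/4}\le16\,\|q^{T+1}\|.$$

In particular, a learner with a bounded regret vector best-responds in the limit. The proof is in Appendix A.4.

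### 4.2 The two dynamics

We place one learner at every information set of every stage, and start from $V^1=0$. Iteration $t$ uses a discount rate $\lambda_t$, a weight $\omega_t$, and an averaging rate $\alpha_t$.

**Algorithm 1: CFR with an averaged backup.** For $t=1,2,\dots$:

1. Each learner outputs $z_I^t$. Let $\mu^t=(x_s^t,y_s^t)_s$ be the generated profile.
2. At each state, set $Q_s^t=Q_s(\lambda_t,V^t)$, $f^t_{x,s}=\omega_tQ_s^ty_s^t$, and $f^t_{y,s}=-\omega_t(Q_s^t)^{\mathsf T}x_s^t$.
3. From the leaves upward, give each learner its counterfactual utility
$$u_I^t[a]=f^t[Ia]+\sum_{I':\,\pi(I')=Ia}w^t_{I'},\qquad w_I^t=\langle u_I^t,z_I^t\rangle.\tag{4}$$
4. Set $V^{t+1}(s)=(1-\alpha_t)V^t(s)+\alpha_t(x_s^t)^{\mathsf T}Q_s^ty_s^t$.

**Unweighted dynamics.** For a game with discount rate $\lambda$, we use
$$\lambda_t=\lambda,\qquad\omega_t=1,\qquad\alpha_t=(1+\ln t)/t.\tag{5}$$

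**Weighted dynamics.** For a fixed or a vanishing discount, we use
$$\lambda_t\equiv\lambda\ \text{ or }\ \lambda_t=1/(1+\ln t),\qquad\omega_t=t^{-1/4},\qquad\alpha_t=t^{-5/8}.\tag{6}$$

An iteration costs one CFR traversal of each stage. The weights and averaging rates are the same for all games. Each player can compute step 4 from its own plan and utility vector, so the players need not exchange strategies or regrets.

**Payoff-scale invariance.** Multiply $r$ by $c>0$. By induction on $t$, this multiplies $V^t,u^t,q^t,p^t,\gamma^t,\delta^t$ by $c$ and leaves every strategy unchanged.

## 5 Last-Iterate Convergence Guarantees

Both theorems cover every game of Section 3 and all initial strategies. Their constants depend on both, and on $\lambda$ when it is fixed.

### 5.1 Discounted games

**Theorem 5.1** (Unweighted dynamics). *Let $\lambda\in(0,1]$, and run Algorithm 1 with (5). Then:*

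1. *The regret vectors are bounded, and $\sum_{t}\|V^t-v_\lambda\|_\infty<\infty$.*
2. *The played profile $\mu^t$ converges to a point of $Z_\lambda^\star$, and $\sum_t\mathrm{Gap}_\lambda(\mu^t)^4<\infty$.*
3. *The average profile satisfies $\mathrm{Gap}_\lambda\big(\frac1T\sum_{t=1}^T\mu^t\big)=\mathcal O(1/T)$.*

A stationary opponent can be treated as part of chance. Hence, a player who runs the algorithm alone against such an opponent converges to a best response.

### 5.2 Vanishing discount

**Theorem 5.2** (Weighted dynamics). *Run Algorithm 1 with (6). Then,*
$$\|V^t-v_{\lambda_t}\|_\infty=\widetilde{\mathcal O}(t^{-3/8}),\qquad \operatorname{dist}(\mu^t,Z^\star_{\lambda_t})+\mathrm{Gap}_{\lambda_t}(\mu^t)=\widetilde{\mathcal O}(t^{-1/80}).$$
*In particular, if $\lambda_t=1/(1+\ln t)$, then $V^t\to v_0$, and both played strategies guarantee $v_0$ up to $o(1)$ in the $\lambda_t$-discounted game.*

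We have not optimized the exponents. The reference to the $\lambda_t$-discounted game is necessary, since stationary strategies need not be near-optimal for the mean payoff (Blackwell & Ferguson, 1968). More can be said for *turn-based* games, in which each stage is one move by one player followed by a chance move.

**Corollary 5.3** (Exact optimality). *In a turn-based game, run (6) with $\lambda_t=1/(1+\ln t)$. There are $\lambda_0>0$ and $t_0$ such that $\mu^t\in Z^\star_\lambda$ for all $t\ge t_0$ and all $\lambda\in(0,\lambda_0)$. These strategies are optimal for the mean payoff.*

### 5.3 Proof sketch of Theorems 5.1 and 5.2

**(1) A single learner.** The prediction step repeats the previous step of the regret vector, up to a common shift and clipping. Unless the predictions are wrong, a large step must therefore have persisted for many iterations. This is impossible in a ball of radius $\|q^t\|$. A maximal inequality turns this observation into Proposition 4.1. The argument is a discrete relative of the pointwise interpolation inequalities of Maz'ya & Shaposhnikova (1999). It also bounds the squared variation of the value $w_I^t$ that a learner passes to its parent.

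**(2) Discounted games.** Let $P$ be the total norm of the regret vectors, and let $E$ be the accumulated error of $V^t$. Step (1) and strict complementarity give $P^2\lesssim P+E$. Comparing play with one fixed equilibrium gives $E\lesssim P\ln^2T$. Hence, $P$ is polylogarithmic, and every long block contains an iteration very close to some equilibrium. We switch the comparison to that equilibrium in each block. This improves the second inequality to $E\lesssim P$, so both quantities are bounded.

**(3) Vanishing discount.** During the last $T^{3/5}$ iterations before $T$, the game is almost constant. Its condition numbers are polylogarithmic in $T$, because they are semi-algebraic in $\lambda$. A local form of step (1) finds a near-equilibrium in this window, and a Lyapunov function keeps play near it until iteration $T$.

## 6 Conclusion

One CFR traversal per value backup suffices for last-iterate convergence in finite zero-sum stochastic games with public states and perfect-recall stages. Three questions remain open. First, we do not know whether the averaging in step 4 can be removed. Second, we have no polynomial bound on the constants in terms of the size of the game. Third, our analysis uses exact utilities and does not cover sampled traversals.

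## A Proofs for Theorem 5.1

### A.1 Additional notation

The lemmas in this appendix hold for both (5) and (6). By scale invariance, assume $|r|\le1$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the game, the schedule, and the initial strategies. Then, $\|V^t\|_\infty\le1$ and $\|u_I^t\|\lesssim\omega_t$.

For one learner, set $q^t=p^t=0$ for $t\le0$, and define
$$\rho^t=\|q^t\|,\qquad h^t=\|q^{t+1}-p^t\|,\qquad M^t=R(z^t;u^t)+\delta^t.$$
For all learners together, define
$$P_t=1+\sum_I\rho_I^t,\qquad\Delta P_t=P_{t+1}-P_t,\qquad M_t=\sum_IM_I^t.$$
The norms $\rho^t_I$ are nondecreasing by Lemma A.1. Call a learner *inactive* if its regret vector is always zero, and *active* otherwise. An inactive learner has a constant strategy. Fix $T_0\ge2$ such that $\rho_I^t\gtrsim1$ for every active learner and every $t\ge T_0$.

Given $T$ and $n\in\mathbb N\cup\{\infty\}$, define the windows and the growth over them by
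$$J_k=\{t\ge1:T-kn<t\le T\},\qquad\Gamma_{k}=\sum_{t\in J_k}\big((\rho^{t+1})^2-(\rho^t)^2\big).$$
If $n=\infty$, then $J_k=\{1,\dots,T\}$ and $\Gamma_k=(\rho^{T+1})^2$. Let $D\ge1$ bound the number of moves of one player along a path in a stage.

We compare play with a *reference rate* $\lambda$. The constants hidden in the lemmas do not depend on this choice. Set
$$\varepsilon_t=\|V^t-v_\lambda\|_\infty,\qquad\eta_t=(1-\lambda)\varepsilon_t+2|\lambda_t-\lambda|.$$
By (1), all realization plans satisfy
$$|x^{\mathsf T}(Q_s^t-Q_s^\star)y|\le\eta_t.\tag{7}$$
For $\hat\mu\in Z_\lambda^\star$ and $\mu\in\mathcal Z$, let
$$A_{\hat\mu}(\mu)=\sum_s\big(\hat x_s^{\mathsf T}Q_s^\star y_s-x_s^{\mathsf T}Q_s^\star\hat y_s\big)\ge0.$$
Finally, for $\mu\in\mathcal Z$, define the energy
$$\Phi^t(\mu)=\sum_I\big(\rho_I^t\|\mu_I\|-\langle q_I^t,\mu_I\rangle\big)\in[0,P_t].$$
Every term is nonnegative. We write $\Phi_{i,s}^t$ for the sum over the information sets $\mathcal I_{i,s}$ of player $i$ at state $s$.

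### A.2 Proof of Theorem 5.1

We begin with two lemmas about one learner facing arbitrary utilities. The first collects estimates of Zhang et al. (2025) and Anonymous (2026).

**Lemma A.1** (Basic estimates). *Let $m^t=u^{t-1}$ if $q^t\ne0$, and $m^t=0$ otherwise. Then,*
$$\delta^t=\rho^t\|z^t\|-\langle q^t,z^t\rangle\ge0,\qquad2\delta^t\|p^t\|_1=\|p^t-q^t\|^2,$$
$$(h^t)^2\le(\rho^{t+1})^2-(\rho^t)^2\le4d\|u^t-m^t\|_\infty^2.$$

**Lemma A.2** (Window bounds). *Write $\rho=\rho^{T+1}$. There is a constant $C=C(d,k)$ such that*
$$\sum_{t\in J_k}(M^t)^4\le C\rho^2\big(\Gamma_{k+1}+\rho^2n^{-3}\big),\tag{8}$$
$$\sum_{t\in J_k,\,t\ge2}\langle u^{t-1},z^t-z^{t-1}\rangle^2\le C\big(\Gamma_{k+2}+\rho^2n^{-3}\big).\tag{9}$$
*Moreover, $\operatorname{supp}p^{t+1}\subseteq\operatorname{supp}q^{t+1}$ and $\|p^{t+1}-q^{t+1}\|_\infty\le2\|u^t\|_\infty$.*

The next two lemmas connect the energy with the equilibrium set.

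**Lemma A.3** (Conditioning). *For every $\lambda$, there are $K=K(\lambda)\ge1$ and $\mu^\circ\in Z_\lambda^\star$ with the following properties.*

*(a) $\operatorname{dist}(\mu,Z_\lambda^\star)\le K\,\mathrm{Gap}_\lambda(\mu)$ for all $\mu\in\mathcal Z$.*

*(b) For each sequence $\sigma$, either $\mu^\circ[\sigma]\ge1/K$, or $\mu[\sigma]\le KA_{\mu^\circ}(\mu)$ for all $\mu\in\mathcal Z$.*

*There is $c>0$ such that one can take $K(\lambda)\le\lambda^{-c}$ for all small $\lambda$.*

**Lemma A.4** (Energy). *For every $\mu\in\mathcal Z$,*
$$\Phi_{i,s}^{t+1}(\mu)-\Phi_{i,s}^t(\mu)\le\sum_{I\in\mathcal I_{i,s}}\big(\rho_I^{t+1}-\rho_I^t-\mu[\pi(I)]\delta_I^t\big)-\langle f_{i,s}^t,\mu_{i,s}-\mu_{i,s}^t\rangle.\tag{10}$$
*For every $\mu\in Z^\star_\lambda$,*
$$\Phi^{t+1}(\mu)+\sum_I\mu[\pi(I)]\delta_I^t+\omega_tA_\mu(\mu^t)\le\Phi^t(\mu)+\Delta P_t+2|S|\omega_t\eta_t.\tag{11}$$
*For every $\mu\in\mathcal Z$ and every $\tau\ge1$,*
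$$\mathrm{Gap}_\lambda(\mu^t)\le M_t/\omega_t+2|S|\eta_t,\qquad\Phi^t(\mu)\lesssim M_t+P_t\|\mu^t-\mu\|,\tag{12}$$
$$\|\mu^t-\mu\|\lesssim\big(\Phi^t(\mu)+M_t\big)^{1/2}+\|\mu^\tau-\mu\|\qquad(t\ge T_0).\tag{13}$$

The last two lemmas describe the two directions of the feedback loop.

**Lemma A.5** (Growth of the regret vectors). *Let $J=J_{2D+1}$ and $\bar\omega=\max_{t\in J}\omega_t$. Then,*
$$\sum_I\Gamma_{I,2}\lesssim K(\lambda)\,\bar\omega^2\Big(P_{T+1}+\sum_{t\in J}\omega_t\eta_t\Big)+P_{T+1}^2n^{-3}.$$

**Lemma A.6** (Value recursion). *Let $(\hat\mu^t)$ be any sequence in $Z_\lambda^\star$, and let $\theta_t=\alpha_t/\omega_t$. Set $c_t=\Phi^{t+1}(\hat\mu^{t+1})$ if $\hat\mu^{t+1}\ne\hat\mu^t$, and $c_t=0$ otherwise. There are numbers $F_t$ with $\varepsilon_t\le F_t\le2+P_t$ and*
$$F_{t+1}\le(1-\lambda\alpha_t)F_t+\alpha_t\big(\theta_t\Phi^t(\hat\mu^t)+2|\lambda_t-\lambda|\big)+\theta_t(\Delta P_t+c_t).$$

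Now use (5), with the true discount rate as the reference. Then, $\eta_t\le\varepsilon_t$ and $\theta_t=\alpha_t$. Write $E_T=\sum_{t\le T}\varepsilon_t$.

**Step 1: Polylogarithmic bounds.** Lemma A.5 with $n=\infty$ gives
$$P_{T+1}^2\lesssim P_{T+1}+E_T.\tag{14}$$
Lemma A.6 gives
$$\lambda F_t\le(F_t-F_{t+1})/\alpha_t+\alpha_t\Phi^t(\hat\mu^t)+\Delta P_t+c_t.$$
Summation by parts bounds $\sum_{t\le T}(F_t-F_{t+1})/\alpha_t$ by $F_1+\sum_{t=2}^TF_t(\alpha_t^{-1}-\alpha_{t-1}^{-1})$. The increments of $\alpha_t^{-1}$ tend to zero, so they are eventually at most $\lambda/2$. Absorbing these terms on the left yields
$$E_T\lesssim P_{T+1}+\sum_{t\le T}\big(\alpha_t\Phi^t(\hat\mu^t)+c_t\big).\tag{15}$$
A constant sequence $\hat\mu^t$ gives $E_T\lesssim P_{T+1}\ln^2(2T)$. Together with (14),
$$P_{T+1}\lesssim\ln^2(2T),\qquad E_T\lesssim\ln^4(2T).\tag{16}$$

**Step 2: Switching the equilibrium.** The block $B_k=[k^9,(k+1)^9)$ contains at least $k^8$ iterations. By (8) with $n=\infty$, Hölder's inequality, and (16), the mean of $M_t+\varepsilon_t$ over $B_k$ is $\widetilde{\mathcal O}(k^{-2})$. Choose $\tau_k\in B_k$ at which this quantity is at most its mean. Let $\nu_k$ be the point of $Z_\lambda^\star$ nearest to $\mu^{\tau_k}$. By Lemma A.3(a), (12), and (16),
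$$\phi_k:=\Phi^{\tau_k}(\nu_k)=\widetilde{\mathcal O}(k^{-2}).$$

Set $\hat\mu^t=\nu_k$ for $\tau_k\le t<\tau_{k+1}$, and $\hat\mu^t=\nu_1$ for $t<\tau_1$. Then, $\sum_tc_t\le\sum_k\phi_k<\infty$. For $\tau_k\le t<\tau_{k+1}$, inequality (11) gives
$$\Phi^t(\nu_k)\le\phi_k+G_k,\qquad G_k:=\sum_{\tau_k\le j<\tau_{k+1}}\big(\Delta P_j+2|S|\varepsilon_j\big).$$
The rates $\alpha_t$ sum to $\mathcal O(\ln(2k)/k)$ over this interval. Hence,
$$\sum_t\alpha_t\Phi^t(\hat\mu^t)\lesssim1+\sum_k\frac{\ln(2k)}k(\phi_k+G_k).$$
By (16), the partial sums of $\phi_k+G_k$ are polylogarithmic in $k$. The terms with $2^j\le k<2^{j+1}$ therefore contribute at most $2^{-j}$ times a polynomial in $j$, and the series converges.

Now (15) gives $E_T\lesssim P_{T+1}$, and (14) gives $P_{T+1}^2\lesssim P_{T+1}$. Thus, $P_\infty$ and $E_\infty$ are finite. This proves part 1.

**Step 3: The last iterate.** By (8), $\sum_tM_t^4<\infty$. By (12), $\sum_t\mathrm{Gap}_\lambda(\mu^t)^4<\infty$. Let $\mu$ be a cluster point of $(\mu^t)$. By continuity of the gap, $\mu\in Z_\lambda^\star$. By (11), the increases of $\Phi^t(\mu)$ are summable, so this nonnegative sequence converges. By (12), it tends to zero along a subsequence, so its limit is zero. In (13), the term $\|\mu^\tau-\mu\|$ can be made arbitrarily small. Hence, $\mu^t\to\mu$, which proves part 2.

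**Step 4: The average.** Sum (10) over players, states, and $t\le T$. Since $\Phi^1=0$, we get $\sum_{t\le T}\langle f^t,\mu-\mu^t\rangle\le P_\infty$ for every $\mu\in\mathcal Z$. The realized payoffs of the two players cancel. Using (7) and maximizing over $\mu$ gives
$$T\,\mathrm{Gap}_\lambda\Big(\frac1T\sum_{t\le T}\mu^t\Big)\le P_\infty+2|S|E_\infty.\qquad\square$$

### A.3 Proof of Lemma A.1

The two identities are trivial if $q^t=0$. Otherwise, $m^t-\gamma^t\mathbf 1=p^t-q^t$ on the support of $p^t$. Since $\|p^t\|=\|q^t\|$,
$$\delta^t\|p^t\|_1=\langle p^t-q^t,p^t\rangle=(\rho^t)^2-\langle q^t,p^t\rangle=\tfrac12\|p^t-q^t\|^2.$$
Dividing the middle expression by $\|p^t\|_1$ gives the first identity.

Let $g=u^t-m^t-\langle u^t-m^t,z^t\rangle\mathbf 1$. Let $b=q^t+m^t-\gamma^t\mathbf 1$ if $q^t\neq0$, and $b=0$ otherwise. Then, $p^t=[b]_+$, $q^{t+1}=[b+g]_+$, and $\langle p^t,g\rangle=0$. Since $0\le q^{t+1}\le[p^t+g]_+$, we have $(\rho^{t+1})^2\le(\rho^t)^2+\|g\|^2$. This gives the upper bound. Also, $\langle p^t,q^{t+1}\rangle\ge\langle p^t,b+g\rangle=(\rho^t)^2$. Expanding $\|q^{t+1}-p^t\|^2$ gives the lower bound. $\square$

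### A.4 Proof of Lemma A.2 and Proposition 4.1

Let $\xi^t=q^{t+1}-q^t$ be the actual step. By (3), $\xi_j^t=\max\{\widetilde u_j^t,-q_j^t\}$. Hence,
$$\max_j\xi_j^t=\max_j\widetilde u^t_j=M^t\ge0,\qquad \xi^t=\widetilde u^t\ \text{ on }\operatorname{supp}q^{t+1}.$$
Let $\zeta^t=p^t-q^t$ be the predicted step, so that $\|\xi^t-\zeta^t\|=h^t$.

**The predicted step repeats the last step.** Suppose $q^{t+1}\ne0$. Then, $p^{t+1}=[q^{t+1}+\widetilde u^t-\kappa\mathbf 1]_+$ for a scalar $\kappa$. The equality $\|p^{t+1}\|=\|q^{t+1}\|$ forces $\min_j\widetilde u_j^t\le\kappa\le\max_j\widetilde u_j^t$. In particular, $\|\zeta^{t+1}\|_\infty\le2\|u^t\|_\infty$. Moreover,
$$(\rho^{t+1})^2\ge\langle p^{t+1},q^{t+1}\rangle\ge(\rho^{t+1})^2+\langle\xi^t,q^{t+1}\rangle-\kappa\|q^{t+1}\|_1,$$
and
$$2\langle\xi^t,q^{t+1}\rangle=\|\xi^t\|^2+(\rho^{t+1})^2-(\rho^t)^2\ge0.\tag{17}$$
Therefore, $\kappa\ge0$.

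If $q_j^{t+1}>0$, then $\zeta_j^{t+1}\ge\widetilde u_j^t-\kappa=\xi_j^t-\kappa$. If $q_j^{t+1}=0$, then $\widetilde u_j^t\le0$. In that case, $p_j^{t+1}=0$ and $\zeta_j^{t+1}=0\ge\xi_j^t-\kappa$. This proves the support inclusion, and it gives
$$\zeta^{t+1}\ge\xi^t-\kappa\mathbf 1,\qquad\max_j\zeta_j^{t+1}=\max_j\xi_j^t-\kappa,\qquad\|\zeta^{t+1}\|_\infty\le2\|\xi^t\|_\infty.\tag{18}$$
If $q^{t+1}=0$, then $\xi^t=\zeta^{t+1}=0$, and all these conclusions hold with $\kappa=0$.

**Large steps cannot persist.** Let $g_j^t=\max_a\xi_a^t-\xi_j^t$. By (18), for every integer $t$,
$$g_j^{t+1}\le g_j^t+2h^{t+1}.$$
Fix $t$ and $m\ge1$. Let $H=\sum_{i=t-m+1}^th^i$, and choose $a$ with $g_a^{t-m+1}=0$. For $t-m<i\le t$, apply the last inequality to $g_a$ up to time $i$ and to $g_j$ after time $i$. This gives
$$\xi_a^i-\xi_j^i=g_j^i-g_a^i\ge g_j^t-2H.$$
The sum of the left side over these $m$ iterations telescopes and is at most $2\rho^{t+1}$. Thus, $g_j^t\le2\rho^{t+1}/m+2H$ for every $j$. Since $\|p^t\|=\|q^t\|$, some coordinate of $\zeta^t$ is nonpositive, so $\min_j\xi_j^t\le h^t$. Together with $\max_j\xi^t_j\ge0$, this yields
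$$\|\xi^t\|_\infty\le\frac{2\rho^{t+1}}m+3\sum_{i=t-m+1}^th^i.\tag{19}$$

Define
$$\bar h^t=\frac{\rho^{t+1}}{n^2}+\sup_{1\le m\le n}\frac1m\sum_{i=t-m+1}^th^i.$$
If $\rho^{t+1}>0$, then $0<\bar h^t\le2\rho^{t+1}$ by Lemma A.1. The integer $m=\lceil(\rho^{t+1}/\bar h^t)^{1/2}\rceil$ is at most $n$ and at most $3(\rho^{t+1}/\bar h^t)^{1/2}$. Substituting it in (19) gives
$$M^t\le\|\xi^t\|_\infty\le11\,(\rho^{t+1}\bar h^t)^{1/2}.\tag{20}$$
This also holds if $\rho^{t+1}=0$.

**Summation.** The maximal inequality of Hardy & Littlewood (1930) states that every nonnegative sequence $(a_i)$ satisfies
$$\sum_t\Big(\sup_{m\ge1}\frac1m\sum_{i=t-m+1}^ta_i\Big)^2\le4\sum_ia_i^2.$$
Apply it to $(h^i)$ restricted to $J_{k+1}$. By Lemma A.1,
$$\sum_{t\in J_k}(\bar h^t)^2\le8\Gamma_{k+1}+2k\rho^2n^{-3}.$$
With (20), this proves (8). For $n=\infty$, the same sum is at most $4\rho^2$. Hence, $\sum_{t\le T}(M^t)^4\le4\cdot11^4\rho^4\le(16\rho)^4$, which proves Proposition 4.1.

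It remains to prove (9). If $q^{t+1}=0$, then $z^{t+1}=z^t$. Otherwise, the support inclusion gives
$$\langle u^t,z^{t+1}-z^t\rangle=\langle\widetilde u^t,z^{t+1}\rangle-\delta^t=\frac{\langle\xi^t,q^{t+1}+\zeta^{t+1}\rangle}{\|p^{t+1}\|_1}-\delta^t.$$
By (17), (18), and $\rho^{t+1}-\rho^t\le h^t$, the numerator has absolute value at most $3d\|\xi^t\|_\infty^2+\rho^{t+1}h^t$. The denominator is at least $\rho^{t+1}$. If $q^t\ne0$, then Lemma A.1 and (18) give $\delta^t\le2d\|\xi^{t-1}\|_\infty^2/\rho^t$, and otherwise $\delta^t=0$. By (20),
$$|\langle u^t,z^{t+1}-z^t\rangle|\le C(d)\,(\bar h^t+\bar h^{t-1}).$$
The terms of (9) therefore involve $h^i$ only for $i\in J_{k+2}$. A second use of the maximal inequality proves (9). $\square$

### A.5 Proof of Lemma A.3

The gap is a maximum of finitely many affine functions on the polytope $\mathcal Z$. Thus, $Z_\lambda^\star$ is the nonempty solution set of a linear system, and the largest violation of this system at $\mu\in\mathcal Z$ is $\mathrm{Gap}_\lambda(\mu)$. Hoffman's (1952) theorem bounds the distance to such a set by a constant times the largest violation. This is (a).

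The two players' sequence-form linear programs at $s$ are dual to each other. Solvable dual programs have a strictly complementary pair of optimal solutions (Goldman & Tucker, 1956). This gives optimal plans $x_s^\circ,y_s^\circ$ and slack vectors $b,b'\ge0$ such that $x_s^\circ+b>0$, $y_s^\circ+b'>0$, and
$$v_\lambda(s)-x^{\mathsf T}Q_s^\star y_s^\circ=\langle b,x\rangle,\qquad (x_s^\circ)^{\mathsf T}Q_s^\star y-v_\lambda(s)=\langle b',y\rangle$$
for all plans $x,y$. Hence, (b) holds once $1/K$ is below every positive entry of these four vectors, at every state.

The equation defining $v_\lambda$ is a first-order formula over the reals. So is the assertion that (a) and (b) hold with a given $K\ge1$ for some $\mu^\circ$. The assertion remains true when $K$ increases. Let $K(\lambda)$ be one plus the infimum of the admissible constants. By the Tarski–Seidenberg theorem, $K(\lambda)$ is semi-algebraic. A semi-algebraic function is bounded by a power of $1/\lambda$ near zero (Bochnak et al., 1998, Section 2.6). $\square$

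### A.6 Proof of Lemma A.4

We use the regret decomposition of CFR,
$$\langle f_{i,s}^t,\mu_{i,s}-\mu_{i,s}^t\rangle=\sum_{I\in\mathcal I_{i,s}}\langle u_I^t-w_I^t\mathbf 1,\mu_I\rangle.\tag{21}$$
To check it, substitute (4) on the right and use $\|\mu_I\|_1=\mu[\pi(I)]$. Every $w_I^t$ with a nonempty parent sequence cancels. What remains is $\langle f^t_{i,s},\mu_{i,s}\rangle$ plus a term independent of $\mu$. Both sides vanish at $\mu=\mu^t$, so they agree.

Since $q_I^{t+1}\ge q_I^t+\widetilde u_I^t$ and $\|\mu_I\|\le1$, the $I$th term of the energy increases by at most $\rho_I^{t+1}-\rho_I^t-\langle\widetilde u_I^t,\mu_I\rangle$. Summing and using (21) proves (10). Summing (10) over players and states and using (7) proves (11).

Each term on the right of (21) is at most $M_I^t$. With (7), this proves the first part of (12). By Lemma A.1, $\Phi^t(\mu^t)=\sum_I\mu^t[\pi(I)]\delta_I^t\le M_t$. The function $\Phi^t$ is $2P_t$-Lipschitz, which proves the second part.

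For (13), note that nonzero vectors $a,b\in\mathbb R^d_+$ satisfy
$$\|N(a)-N(b)\|=\frac{\big\|a-b+(\|b\|_1-\|a\|_1)N(b)\big\|}{\|a\|_1}\le\frac{(1+\sqrt d)\|a-b\|}{\|a\|_1}.\tag{22}$$
Let $e_I^t=\|\mu_I-\mu[\pi(I)]z_I^t\|$. This differs from $\|\mu_I-\mu_I^t\|$ by at most $|\mu[\pi(I)]-\mu^t[\pi(I)]|$. Hence, $e_I^t\le2\|\mu^t-\mu\|$, and induction from the root gives $\|\mu^t-\mu\|\lesssim\sum_Ie_I^t$.

If $I$ is inactive, then $e_I^t=e_I^\tau\le2\|\mu^\tau-\mu\|$. If $\mu_I=0$, then $e_I^t=0$. In the remaining case, the $I$th term of the energy equals
$$\tfrac12\rho_I^t\|\mu_I\|\,\Big\|\frac{q_I^t}{\rho_I^t}-\frac{\mu_I}{\|\mu_I\|}\Big\|^2.$$
Since $\rho_I^t\gtrsim1$ and $\mu[\pi(I)]^2\lesssim\|\mu_I\|$, inequality (22) gives $\|\mu_I-\mu[\pi(I)]N(q_I^t)\|^2\lesssim\Phi^t(\mu)$. By (22) and Lemma A.1, $\|N(q_I^t)-z_I^t\|^2\lesssim\delta_I^t\le M_t$. These bounds prove (13). $\square$

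### A.7 Proof of Lemma A.5

For a sequence $(a^t)$, write $\mathcal V_k(a)=\sum_{t\in J_k,\,t\ge2}\|a^t-a^{t-1}\|^2$. Let $\beta=\bar\omega^2+P_{T+1}^2n^{-3}$. The iterations $t\le T_0$ contribute $\mathcal O(1)$ to the sums below. If $J$ contains such an iteration, then $\bar\omega\gtrsim1$. Their contribution is therefore always $\mathcal O(\bar\omega^2)$.

**From regret vectors to utility vectors.** Lemma A.1 gives $\Gamma_{I,k}\lesssim\mathcal V_k(u_I)+\beta$ for $k\le2D$. Also,
$$w_I^t-w_I^{t-1}=\langle u_I^t-u_I^{t-1},z_I^t\rangle+\langle u_I^{t-1},z_I^t-z_I^{t-1}\rangle.$$
By (9), $\mathcal V_k(w_I)\lesssim\mathcal V_{k+2}(u_I)+\beta$ for $k\le2D-2$. By (4), $\mathcal V_k(u_I)\lesssim\mathcal V_k(f)+\sum_{I'}\mathcal V_k(w_{I'})$, where $I'$ ranges over the children of $I$. Descending at most $D-1$ levels gives
$$\sum_I\Gamma_{I,2}\lesssim\mathcal V_{2D}(f)+\beta.\tag{23}$$

**From utility vectors to plans.** Under either schedule, $\|V^t-V^{t-1}\|_\infty$, $|\lambda_t-\lambda_{t-1}|$, and $|\omega_{t-1}/\omega_t-1|$ are $\mathcal O(\alpha_t)$. Thus, $\|f^t-f^{t-1}\|\lesssim\omega_t(\|\mu^t-\mu^{t-1}\|+\alpha_t)$. Since $\sum_t\alpha_t^2<\infty$,
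$$\mathcal V_{2D}(f)\lesssim\bar\omega^2\big(1+\mathcal V_{2D}(\mu)\big).\tag{24}$$

**Movement of the plans.** Let $t>T_0$. For an active learner, (22) gives
$$\|z_I^t-z_I^{t-1}\|\lesssim\big(\|p_I^t-q_I^t\|+h_I^{t-1}\big)/\rho_I^t.$$
Lemmas A.1 and A.2 then give two bounds, which are trivial for inactive learners:
$$\|z_I^t-z_I^{t-1}\|^2\lesssim\delta_I^t+\Delta P_{t-1},\qquad\|z_I^t-z_I^{t-1}\|\lesssim\omega_t.\tag{25}$$

The entry $\mu^t[\sigma]$ is the product of the local probabilities along $\sigma$. If $\mu^\circ[\sigma]\ge1/K$, then every information set along $\sigma$ has $\mu^\circ[\pi(I)]\ge1/K$. The first bound in (25) gives
$$|\mu^t[\sigma]-\mu^{t-1}[\sigma]|^2\lesssim K\sum_I\mu^\circ[\pi(I)]\delta_I^t+\Delta P_{t-1}.$$
For any other sequence, the second bound and Lemma A.3(b) give
$$|\mu^t[\sigma]-\mu^{t-1}[\sigma]|^2\lesssim\omega_t\big(\mu^t[\sigma]+\mu^{t-1}[\sigma]\big)\le K\big(\omega_tA_{\mu^\circ}(\mu^t)+\omega_{t-1}A_{\mu^\circ}(\mu^{t-1})\big).$$
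Sum these bounds over $J_{2D}$, and sum (11) for $\mu^\circ$ over $J$. Since $0\le\Phi^t\le P_t$,
$$\mathcal V_{2D}(\mu)\lesssim K\Big(P_{T+1}+\sum_{t\in J}\omega_t\eta_t\Big).$$
Combining this with (23) and (24) proves the lemma. $\square$

### A.8 Proof of Lemma A.6

Write $W_{i,s}^t=\Phi_{i,s}^t(\hat\mu^t)$, and define
$$F_t=\max_s\max\big\{v_\lambda(s)-V^t(s)+\theta_tW_{x,s}^t,\ \ V^t(s)-v_\lambda(s)+\theta_tW_{y,s}^t\big\}.$$
Under either schedule, $\theta_t\le1$ is nonincreasing. Hence, $\varepsilon_t\le F_t\le2+P_t$.

Fix $s$, and let $U=(x_s^t)^{\mathsf T}Q_s^ty_s^t$. The plan $\hat x_s^t$ is optimal for $Q_s^\star$, so (7) gives
$$\langle f_{x,s}^t,\hat x_s^t-x_s^t\rangle\ge\omega_t\big(v_\lambda(s)-\eta_t-U\big).$$
Also, $W_{x,s}^{t+1}\le\Phi_{x,s}^{t+1}(\hat\mu^t)+c_t$. Multiplying (10) by $\theta_t$ therefore gives
$$\alpha_t\big(v_\lambda(s)-U\big)+\theta_{t+1}W_{x,s}^{t+1}\le\alpha_t\eta_t+\theta_t\big(W_{x,s}^t+\Delta P_t+c_t\big).$$
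Add $(1-\alpha_t)(v_\lambda(s)-V^t(s))$ to both sides. By step 4 of Algorithm 1,
$$v_\lambda(s)-V^{t+1}(s)+\theta_{t+1}W_{x,s}^{t+1}\le(1-\alpha_t)F_t+\alpha_t\eta_t+\alpha_t\theta_tW_{x,s}^t+\theta_t(\Delta P_t+c_t).$$
The minimizer's terms satisfy the symmetric bound. Substituting $\eta_t\le(1-\lambda)F_t+2|\lambda_t-\lambda|$ completes the proof. $\square$

## B Proofs for Theorem 5.2

### B.1 Additional notation

We use (6), so $\theta_t=t^{-3/8}$. For a large $T$, take the reference rate $\lambda=\lambda_T$, and set
$$n=\lceil T^{3/5}\rceil,\qquad L=\lceil T^{5/8}\ln^3T\rceil.$$
Write $a\preceq b$ if $a\le(\ln T)^Cb$ for some fixed $C$ and all large $T$. We have $1/\lambda\preceq1$, and $K(\lambda)\preceq1$ by Lemma A.3. For large $T$, the window $J=J_{2D+1}$ lies in $[T-L,T]$, and $2L\le T/2$.

### B.2 Proof of Theorem 5.2

**Step 1: The values.** Apply Lemma A.6 with a constant sequence $\hat\mu^t$, and unroll the recursion from iteration $T-2L$. On $[T-2L,T]$, we have $\theta_t\preceq T^{-3/8}$ and $|\lambda_t-\lambda|\le4L/T\preceq T^{-3/8}$.

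Let $t\in[T-L,T]$. The initial value is multiplied by at most $\exp(-\lambda\alpha_TL)\le1/T$. The weights $\alpha_j\prod_{j<i<t}(1-\lambda\alpha_i)$ sum to at most $1/\lambda$. The increments $\Delta P_j$ sum to at most $P_{T+1}$. Hence,
$$\varepsilon_t+\eta_t\preceq T^{-3/8}P_{T+1}\quad(T-L\le t\le T),\qquad\sum_{t\in J}\omega_t\eta_t\preceq T^{-1/40}P_{T+1}.\tag{26}$$
The second bound uses $\frac35-\frac14-\frac38=-\frac1{40}$.

**Step 2: The regret vectors.** Lemma A.5 and (26) give
$$\sum_I\Gamma_{I,2}\preceq T^{-1/2}P_{T+1}^2.\tag{27}$$
Let $Y_t=1+\sum_I(\rho_I^t)^2$, so that $P_t^2\lesssim Y_t$. By (27), $1-Y_{T-2n+1}/Y_{T+1}\preceq T^{-1/2}$. Therefore,
$$\ln Y_{T+1}-\ln Y_{T-2n+1}\preceq T^{-1/2}.$$
This holds for every large $T$. The interval $[T/2,T]$ is covered by $\mathcal O(T^{2/5})$ such windows, so $\ln Y_t$ grows by $\widetilde{\mathcal O}(T^{-1/10})$ over it. Summing over dyadic intervals shows that $Y_t$, and hence $P_t$, is bounded.

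Now (26) at $t=T$ proves the bound on $\|V^T-v_{\lambda_T}\|_\infty$. Active learners have $\rho_I^t\gtrsim1$, so (27) also gives
$$\sum_{t\in J_2}\Delta P_t\preceq T^{-1/2}.\tag{28}$$

**Step 3: A recent near-equilibrium.** By (8) and (27), $\sum_{t\in J_1}M_t^4\preceq T^{-1/2}$. Since $|J_1|=n$, some $\tau\in J_1$ has $M_\tau\preceq T^{-11/40}$. By (12) and (26), $\mathrm{Gap}_\lambda(\mu^\tau)\preceq T^{-1/40}$. Let $\mu$ be the point of $Z_\lambda^\star$ nearest to $\mu^\tau$. Lemma A.3(a) and (12) give
$$\|\mu^\tau-\mu\|+\Phi^\tau(\mu)\preceq T^{-1/40}.$$

**Step 4: The last iterate.** Sum (11) from $\tau$ to $T-1$. By (26) and (28), $\Phi^T(\mu)\preceq T^{-1/40}$. Lemmas A.1 and A.2 give $\delta_I^T\lesssim\omega_T^2$, so $M_T\lesssim\omega_T$. By (13),
$$\|\mu^T-\mu\|\preceq T^{-1/80}.$$
The gap is Lipschitz uniformly in $\lambda$, so it satisfies the same bound. If $\lambda_t=1/(1+\ln t)$, then $v_{\lambda_t}\to v_0$ and $\mathrm{Gap}_{\lambda_t}(\mu^t)/\lambda_t\to0$. The guarantee stated in Section 3 gives the last claim. $\square$

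### B.3 Proof of Corollary 5.3

In the stage game $Q_s(\lambda,v_\lambda)$, the loss of an action relative to the best action is a nonnegative semi-algebraic function of $\lambda$. Hence, there are $c,\lambda_0>0$ such that, on $(0,\lambda_0)$, each such loss is either identically zero or at least $\lambda^c$. Call an action *bad* in the second case. A profile that avoids bad actions lies in $Z_\lambda^\star$ for every $\lambda\in(0,\lambda_0)$.

Let $a$ be a bad action at $I$. By Theorem 5.2 and $\delta_I^t\lesssim\omega_t^2$,
$$M_I^t\le\omega_t\,\widetilde{\mathcal O}(t^{-1/80}),\qquad\max_ju_I^t[j]-u_I^t[a]\ge\omega_t\big(\lambda_t^c-\widetilde{\mathcal O}(t^{-3/8})\big).$$
Thus, for all large $t$,
$$\widetilde u_I^t[a]=M_I^t-\big(\max_ju_I^t[j]-u_I^t[a]\big)\le-\tfrac12\omega_t\lambda_t^c.$$
Since $\sum_t\omega_t\lambda_t^c=\infty$, the update (3) makes $q_I^t[a]$ zero after finitely many iterations and keeps it zero. For an active learner, the support inclusion in Lemma A.2 then gives $z_I^t[a]=0$. An inactive learner has $\widetilde u_I^t\le0$ and $\delta^t_I=0$. It therefore plays a best response to $u_I^t$, which excludes $a$ for large $t$. This proves the first claim.

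Against a fixed stationary strategy, the opponent faces a finite Markov decision process. Its optimal mean payoff is the limit of its optimal discounted payoffs (Blackwell, 1962). A stationary strategy that is optimal for all small $\lambda$ therefore guarantees the mean payoff $v_0$. This applies to both players, so both strategies are optimal. $\square$
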